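\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{A Short Proof for Testing Substitutability of Weak Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aziz, Brill, and Harrenstein showed that substitutability of a weak preference relation, given as a list of $\ell$ acceptable sets over $u$ alternatives with ties of size at most $s$, can be tested in time $O(\ell^2u^2(\ell+s^2))$. We derive their theorem from one short lemma that treats both halves of the definition of substitutability at once. With a separate further argument, the lemma also gives the bound $O(\ell^2u^2)$, which Croitoru and Mehlhorn had obtained for strict preferences.
\end{abstract}

\end{frontmatter}

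\section{Introduction}

In many matching markets an agent takes several partners and therefore has preferences over sets. The standard assumption that secures a stable matching in such markets is \emph{substitutability} \cite{KeCr82,Roth84,RoSo90}: a hospital that selects a doctor from a pool of applicants should still select her after other applicants have withdrawn. Sotomayor \cite{Soto99} extended the notion to \emph{weak} preferences, under which several sets may be optimal. Her definition has two halves, (S1) and (S2). Each ranges over exponentially many pairs of sets $B\subseteq A$, so the definition does not itself provide an efficient test.

For strict preferences given as a list of $\ell$ acceptable sets over $u$ alternatives, Hatfield, Immorlica, and Kominers \cite{HIK12} found a test that runs in time $O(\ell^3u^3)$. Aziz, Brill, and Harrenstein \cite{ABH13} proved the bound $O(\ell^2u^2(\ell+s^2))$ for weak preferences with ties of size at most $s$. Croitoru and Mehlhorn \cite{CrMe18} later reached $O(\ell^2u^2)$ in the strict case and asked whether their algorithm extends to weak preferences.

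The only earlier proof we know for weak preferences is that of \cite{ABH13}. It shrinks a violating pair $(A,B)$ to one of the form $(X\cup Y,Y\cup\{x\})$ with $X$ and $Y$ on the list. Shrinking in this way can destroy the violation, so $X$ and $Y$ must be selected with care. There is one reduction for (S1), in which $X\cap Y$ is maximized, and another for (S2), in which $X\cup Y$ is minimized.

In this note we replace both reductions by a single argument. We take $A$ minimal and then \emph{enlarge} $B$ until it lacks only one element of $A$. No selection among tied sets is needed, and (S1) and (S2) need not be told apart. The proof is complete at the end of Section~\ref{sec:test}. Section~\ref{sec:fast} is a supplement that lowers the running time to $O(\ell^2u^2)$ for lists with arbitrary ties.

Two ingredients are borrowed. Passing to the union of two chosen sets is the idea behind the earlier tests \cite{HIK12,ABH13,CrMe18}, and removing one alternative at a time is familiar from the definition of substitutability for strict preferences in \cite{RoSo90}. Our point is that, in this combination, ties cause no extra work.

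\section{Preliminaries}

We use the model and notation of \cite{ABH13}. There is a set $U$ of $u$ alternatives and a complete, transitive \emph{preference relation} $R$ on $2^U$, with strict part $P$ and indifference part $I$. The sets \emph{chosen} from $A\subseteq U$ form the non-empty family
\[
C(A)=\{X\subseteq A : X\mathrel{R}Z \text{ for every } Z\subseteq A\}.
\]
We write $A+a$ for $A\cup\{a\}$ and $A-a$ for $A\setminus\{a\}$.

The input is the list $L$ of the $\ell$ \emph{acceptable} sets, those $X$ with $X\mathrel{R}\emptyset$. It is ordered from best to worst and divided into indifference classes, each with at most $s$ members. Sets are stored as incidence vectors. Chosen sets are acceptable, so $|C(A)|\le s$, and one pass through $L$ computes $C(A)$ in time $O(\ell u)$.

\begin{example}\label{ex:list}
For $U=\{a,b,c\}$ and the list
\[
\{a,b\}\ \ P\ \ \{b\}\ \ I\ \ \{c\}\ \ P\ \ \{a\}\ \ P\ \ \emptyset,
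\]
we have $C(U)=\{\{a,b\}\}$ and $C(\{b,c\})=\{\{b\},\{c\}\}$.
\end{example}

We need one standard property of $C$ (compare Lemma~1 in \cite{ABH13}):
\begin{equation}\label{eq:restrict}
\text{if $X\in C(A)$ and $X\subseteq A'\subseteq A$, then $X\in C(A')\subseteq C(A)$.}
\end{equation}
Indeed, $X$ is a best subset of $A'$, and any other best subset of $A'$ is tied with $X$.

\section{Substitutability and isolated vertices}

\begin{definition}[Sotomayor \cite{Soto99}]
The relation $R$ is \emph{substitutable} if, whenever $B\subseteq A\subseteq U$,
\begin{itemize}
\item[(S1)] each $X\in C(A)$ satisfies $X\cap B\subseteq Y$ for some $Y\in C(B)$, and
\item[(S2)] each $Y\in C(B)$ satisfies $X\cap B\subseteq Y$ for some $X\in C(A)$.
\end{itemize}
\end{definition}

Both conditions hold when $B=\emptyset$, so it makes no difference that \cite{ABH13} excludes this case.

For $B\subseteq A$, let $G(A,B)$ be the bipartite graph whose sides are disjoint copies of $C(A)$ and $C(B)$, with $X\in C(A)$ adjacent to $Y\in C(B)$ when $X\cap B\subseteq Y$. Together, (S1) and (S2) say that this graph has no isolated vertex. If it has one, we call $(A,B)$ a \emph{violation}. A violation $(A,B)$ is \emph{minimal} if there is no violation $(A',B')$ with $A'\subsetneq A$. Thus $R$ fails to be substitutable exactly when it has a minimal violation.

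\begin{example}
In Example~\ref{ex:list}, the only edge of $G(U,\{b,c\})$ joins $\{a,b\}$ to $\{b\}$. The vertex $\{c\}$ is isolated, so $(U,\{b,c\})$ is a violation.
\end{example}

\section{Testing substitutability}\label{sec:test}

\begin{lemma}\label{lem:min}
Let $(A,B)$ be a minimal violation.
\begin{itemize}
\item[(i)] If $X\in C(A)$, $Y\in C(B)$, and at least one of them is isolated in $G(A,B)$, then $A=X\cup Y$.
\item[(ii)] $(A,A-a)$ is a violation for some $a\in A$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $A'=X\cup Y$ and $B'=B\cap A'$. By \eqref{eq:restrict}, $X\in C(A')\subseteq C(A)$ and $Y\in C(B')\subseteq C(B)$. A subset of $A'$ has the same intersection with $B'$ as with $B$. So $G(A',B')$ is a subgraph of $G(A,B)$ that contains both $X$ and $Y$, and one of them is still isolated. Minimality gives $A'=A$.

(ii) We have $B\ne A$, since each vertex of $G(A,A)$ is adjacent to its own copy. Take $a\in A\setminus B$. If $XZ$ is an edge of $G(A,A-a)$ and $ZY$ is an edge of $G(A-a,B)$, then $XY$ is an edge of $G(A,B)$, because $X\cap B\subseteq Z\cap B\subseteq Y$. Hence, if neither of the first two graphs had an isolated vertex, the third would have none. By minimality $G(A-a,B)$ has none, so $G(A,A-a)$ has one.
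\end{proof}

\begin{theorem}[Aziz, Brill, and Harrenstein \cite{ABH13}]\label{thm:main}
Substitutability of a weak preference relation in list form can be decided in time $O(\ell^2u^2(\ell+s^2))$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:min}, if there is a violation, then there is one among the at most $\ell^2u$ pairs
\[
\bigl(X\cup Y,\ (X\cup Y)-a\bigr),\qquad X,Y\in L,\quad a\in X\cup Y.
\]
For each pair, compute the two sides of its graph in time $O(\ell u)$, and look for an isolated vertex by trying all possible edges in time $O(s^2u)$.
\end{proof}

For strict preferences $s=1$, and we recover the bound $O(\ell^3u^2)$ of \cite{ABH13}.

\section{A faster test}\label{sec:fast}

Part (i) of Lemma~\ref{lem:min} holds for \emph{every} vertex on the side opposite an isolated one, which is more than Theorem~\ref{thm:main} needs. We now use this to examine fewer pairs and to spend less time on each. By part (ii), it suffices to detect minimal violations of the form $(B+a,B)$ with $a\notin B$.

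\begin{lemma}\label{lem:near}
If $(A,B)$ is a minimal violation with $A=B+a$, then $B$ differs from some acceptable set in at most one alternative.
\end{lemma}

\begin{proof}
Take $X\in C(A)$ and $Y\in C(B)$, one of them isolated. If $B\subseteq X$, then $X$ is the required set. Otherwise, take $b\in B\setminus X$ and put $D=B-b$. By \eqref{eq:restrict}, $X\in C(A-b)\subseteq C(A)$.

By minimality, neither $G(A-b,D)$ nor $G(B,D)$ has an isolated vertex. Start at whichever of $X$ and $Y$ is isolated in $G(A,B)$, follow an edge of one of these two graphs into $C(D)$, and leave along an edge of the other. This gives $X'\in C(A-b)$, $Z\in C(D)$, and $Y'\in C(B)$ with
\[
X'\cap D\subseteq Z\quad\text{and}\quad Y'\cap D\subseteq Z,
\]
where $X'$ or $Y'$ is the starting vertex. Lemma~\ref{lem:min}(i) yields $X'\cup Y'=A$. Hence $D=Z$, and $D$ is acceptable.
\end{proof}

Let $K(A)$ be the intersection of all members of $C(A)$. For $B\subseteq A$, consider the conditions
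\begin{itemize}
\item[(V1)] $B\notin C(B)$, and $B\subseteq X\cup K(B)$ for some $X\in C(A)\setminus C(B)$;
\item[(V2)] $K(A)\cap B\nsubseteq K(B)$.
\end{itemize}

\begin{lemma}\label{lem:detect}
A pair $(A,B)$ that satisfies (V1) or (V2) is a violation. Every minimal violation satisfies (V1) or (V2).
\end{lemma}

\begin{proof}
Under (V1), a neighbor of $X$ would contain both $X\cap B$ and $K(B)$, and so would equal $B$. As $B\notin C(B)$, the vertex $X$ is isolated. Under (V2), some $Y\in C(B)$ omits an element of $K(A)\cap B$, and this $Y$ is isolated.

Now let $(A,B)$ be a minimal violation. If $X\in C(A)$ is isolated, then neither $X$ nor $B$ belongs to $C(B)$, since either would be a neighbor of $X$. Lemma~\ref{lem:min}(i) gives $B\setminus X\subseteq K(B)$, so (V1) holds. If $Y\in C(B)$ is isolated, then $Y\ne B$. An element of $B\setminus Y$ lies outside $K(B)$ and, by Lemma~\ref{lem:min}(i), inside $K(A)$. So (V2) holds.
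\end{proof}

\begin{theorem}\label{thm:fast}
Substitutability of a weak preference relation in list form can be decided in time $O(\ell^2u^2)$.
\end{theorem}

\begin{proof}
At most $\ell(u+1)$ sets $B$ differ from an acceptable set in at most one alternative. By Lemmas~\ref{lem:min}--\ref{lem:detect}, $R$ fails to be substitutable if and only if $(B+a,B)$ satisfies (V1) or (V2) for some such $B$ and some $a\notin B$. We fix $B$ and handle all $a$ together in time $O(\ell u)$.

Compute $C(B)$ and $K(B)$, and record whether $B\in C(B)$. In one pass through $L$, form the disjoint sublists
\[
L_a=\{X\in L : X\setminus B=\{a\}\},\qquad a\notin B.
\]
Let $N_a$ consist of those best members of $L_a$ that are at least as good as the members of $C(B)$, so that $N_a=C(B+a)\setminus C(B)$. All of this takes time $O(\ell u)$.

If $N_a$ is empty, then $C(B+a)=C(B)$ and neither condition holds. Otherwise $C(B+a)$ is $N_a$ or $N_a\cup C(B)$, according as the members of $N_a$ are better than or tied with those of $C(B)$. From $N_a$ and the stored set $K(B)$ we can therefore compute $K(B+a)$ and evaluate both conditions in time $O(|N_a|u)$. Since $\sum_a|N_a|\le\ell$, the claim follows.
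\end{proof}

\section{Conclusion}

Sotomayor's two conditions together forbid isolated vertices in a bipartite graph. An isolated vertex stays isolated in a subgraph, and edges compose along nested sets. These two facts suffice for the theorem of Aziz, Brill, and Harrenstein. They also lead to a test for weak preferences that matches the running time of Croitoru and Mehlhorn, although by an algorithm different from theirs. We do not know whether the dependence on $\ell$ can be made subquadratic while that on $u$ remains polynomial.

\end{document}
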